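# Revisiting the Complexity of Top-1 Equivalence: The Threshold at Width Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teuber, Kern, Janzen and Beckert proved that Top-1 equivalence of ReLU neural networks (NNs) is coNP-complete. We show that this holds already for NNs with *two neurons per layer* and one input, even if the second NN is the first with *a single weight pruned*. The width is optimal, and the hardness comes with an arbitrary constant gap: it is NP-hard to tell NNs that are both Top-1 and $\varepsilon$ equivalent from NNs that confidently contradict each other. In contrast, we give a polynomial-time algorithm that decides whether two NNs of width two compute the same function, or make identical predictions, for any depth and input dimension. At width two, the distance between two NNs can thus be tested for zero efficiently, but cannot be approximated within any constant factor unless P = NP.

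## 1 Introduction

Equivalence verification compares a modified NN $f_2$ with a trusted reference $f_1$. One may ask that their outputs stay close ($\varepsilon$ equivalence), that $f_2$ preserves the classification of $f_1$ (Top-1 equivalence [10]), or that it does so wherever $f_1$ is confident ($\delta$-Top-1 equivalence [18]). The first two properties are coNP-complete and the third is coNP-hard [18,19]. The proofs embed a hard verification problem for a *single* NN into one of the two networks. They use unbounded width, and they leave open whether the comparison remains hard for narrow, nearly identical NNs that are individually easy to analyze.

**Contribution.** We strengthen the coNP-completeness theorem of Teuber et al. [18, Thm. 1] and locate its limits.

- **(C1)** Top-1 equivalence is coNP-complete at width two. This holds with one input, two classes, five possible parameter values, and NNs that differ in one pruned weight. The same reduction covers $\varepsilon$ and $\delta$-Top-1 equivalence, with an arbitrary constant gap (Theorem 1).
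- **(C2)** Equality of outputs and equality of predictions are decidable in polynomial time at width two. For general NNs, our algorithm is exponential only in the number of neurons in layers of width at least three and rank at least two (Theorem 2).
- **(C3)** We deduce the complexity of these properties at every width (Corollary 2).

**Related Work.** Single-NN verification is NP-complete [9,15], and exact equivalence is coNP-complete [20]. Verification stays hard with one hidden layer [7,15], or with one input and unbounded width [6]. Closest to our setting, Bournez et al. [5] prove NP-completeness of single-NN verification on $[0,1]$ at width four, and at width three on a discrete input set. They also show that width one is tractable. Comparison with a constant NN turns such lower bounds into lower bounds for equivalence at the same width. Our hardness at width two has a different origin: each of our NNs is a chain of univariate maps, whose exact output range is found by propagating one interval.

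We use several known ideas. Park et al. [13, Lemma 14] evaluate univariate piecewise linear maps at width two, and repeated folding is standard in depth separations [17]. Displacing exponentially many copies of a pattern by subset sums comes from lower bounds for compressed words [11,12]. Our gap comes from the inapproximability of matrix norms, due to Bhaskara and Vijayaraghavan [4]. Our algorithm relies on equality testing for compressed words [8,14]. It removes scale factors by taking ratios of consecutive lengths, as in scaled pattern matching [1].

**Overview.** Section 2 fixes definitions and tools. Section 3 presents the lower bound, Section 4 the algorithm, and Section 5 the resulting classification. Full proofs are in Appendix A.

## 2 Background

An NN $f:\mathbb R^I\to\mathbb R^O$ consists of $L$ hidden layers $\mathbf z\mapsto\mathrm{ReLU}(W\mathbf z+\mathbf b)$ and an affine output layer. Parameters are rational and written in binary. The NN has *width $w$* if no hidden layer has more than $w$ neurons. The input set $X$ is a bounded polytope given by rational inequalities. We write $N$ for the instance size and $\mathrm{top}(\mathbf z)$ for the set of indices of maximal entries of $\mathbf z$.

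**Equivalence Verification.**

**Definition 1 (Equivalence Properties [10,18]).** On $X$, the NNs $f_1,f_2$ are

1. *Top-1 equivalent* if $\mathrm{top}(f_1(\mathbf x))\subseteq\mathrm{top}(f_2(\mathbf x))$ for all $\mathbf x\in X$;
2. *$\delta$-Top-1 equivalent* if this inclusion holds whenever $\max_c\mathrm{softmax}_c(f_1(\mathbf x))\ge\delta$;
3. *$\varepsilon$ equivalent* if $\|f_1(\mathbf x)-f_2(\mathbf x)\|_\infty<\varepsilon$ for all $\mathbf x\in X$.

Item 1 is exactly the property of [18, Thm. 1]. It allows $f_2$ to have additional ties. The following properties treat both NNs alike.

**Definition 2 (Identity Properties).** An *identity property* requires $\pi\circ f_1=\pi\circ f_2$ on $X$, where $\pi(\mathbf z)$ is one of:

1. $\mathbf z$ itself (*exact equivalence*);
2. the indicator vector of $\mathrm{top}(\mathbf z)$ (*Top-1 identity*);
3. the indicator vector of $\{\min\mathrm{top}(\mathbf z)\}$ (*tie-broken Top-1 identity*).

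**Compressed Words.** A *composition system* defines a list of words. Each word is a concatenation of letters and of factors $w[r..s]$ of earlier words, with $r,s$ in binary.

**Proposition 1 (Compressed Equality [8,14]; see [16, Thms. 7.1 and 8.1]).** *Equality of two words defined by a composition system is decidable in deterministic polynomial time.*

**Gap Problems.** It is *NP-hard to distinguish* (a) from (b) if a polynomial-time reduction maps unsatisfiable formulas to case (a) and satisfiable formulas to case (b). We use the following form of a result of [4]. Appendix A.4 derives this exact form by their method.

**Proposition 2 (Longest Signed Sum [4]).** *Fix an integer $\Gamma\ge2$. Given $A\in\mathbb Z^{m\times n}$ and an integer $\theta\ge m$, all in unary, it is NP-hard to distinguish*

- *(a) $\|A\sigma\|_4\le\theta$ for all $\sigma\in\{\pm1\}^n$, from*
- *(b) $\|A\sigma\|_4\ge\Gamma\theta$ for some $\sigma\in\{\pm1\}^n$.*

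## 3 Complexity of Top-1 Verification at Width Two

Call $f_1,f_2:\mathbb R\to\mathbb R^2$ a *pruned pair* if $f_1$ has width two, all its weights and biases lie in $\{-1,0,\frac12,1,2\}$, and $f_2$ arises from $f_1$ by setting one weight to $0$.

**Theorem 1 (Top-1-Net-Equiv is coNP-complete at Width Two).** *Fix rationals $\varepsilon,M>0$. For pruned pairs on $X=[0,1]$, it is NP-hard to distinguish the following cases:*

- *(a) $f_1,f_2$ are both Top-1 equivalent and $\varepsilon$ equivalent.*
- *(b) At some $x\in X$, $f_1$ prefers class 1 and $f_2$ prefers class 2, each by an output margin of at least $M$.*

*In particular, Top-1 equivalence of pruned pairs is coNP-complete.*

*Proof Sketch.* We reduce from Proposition 2. Each NN places $2^n$ copies of a profile function $q$ on the input interval, one for each $\sigma$. In $f_2$, the copy for $\sigma$ is displaced by a number whose digits are the entries of $A\sigma$. We design $q$ so that this displacement changes it by about $\|A\sigma\|_4$ in the supremum norm. The distance between the NNs then measures the longest signed sum. The full proof is in Appendix A.1. ∎

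In case (b), both predictions have confidence at least $1/(1+e^{-M})$, and the outputs are at distance at least $M$. Hence $\varepsilon$ equivalence and $\delta$-Top-1 equivalence of pruned pairs are coNP-hard for all fixed $\varepsilon>0$ and $\frac12<\delta<1$. Moreover, $\max_x\|f_1(x)-f_2(x)\|_\infty$ is NP-hard to approximate within any constant factor.

**Chains of Univariate Maps.** A *$B$-map* is a continuous piecewise linear map $[0,B]\to[0,B]$ with integer breakpoints, integer slopes and an integer value at $0$. It is given by the list of its pieces. One weight can switch between any two chains of such maps.

**Lemma 1 (Compilation).** *Let $B+1$ be a power of two. Given $B$-maps $\varphi_1,\dots,\varphi_r,\psi_1,\dots,\psi_r$, integers $R,H\in[0,B]$ and a rational $\gamma\in2^{\mathbb Z}$, one can construct in polynomial time a pruned pair such that, on $[0,1]$,*
$$f_1(x)=\gamma\big(\varphi_r\circ\dots\circ\varphi_1(Rx),\,H\big),\qquad f_2(x)=\gamma\big(\psi_r\circ\dots\circ\psi_1(Rx),\,H\big).$$

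**The Profile.** The main step is to compute a norm of the digits of the input with such a chain. Since the chain is continuous, we must also control its values where the digits change.

**Lemma 2 (Profile).** *Let $m,H\ge1$ be integers. Put $\beta=4H+1$, $\Lambda=\beta^m$ and $\langle\mathbf e\rangle=2\sum_{i=1}^m e_i\beta^{i-1}$. There is an even function $q:\mathbb R\to[0,H]$ with $q(0)=H$ and $q(t)=0$ for $|t|\ge\Lambda$, such that all $\mathbf e\in\mathbb Z^m$ with $\|\mathbf e\|_4\le H$ satisfy*
$$\sup_t|q(t+\langle\mathbf e\rangle)-q(t)|\le\|\mathbf e\|_4+m,\qquad q(\langle\mathbf e\rangle)\le H-\|\mathbf e\|_4+m.$$
*For an integer $B\ge2(H+1)\Lambda$, the restriction of $q$ to $[0,B]$ is a composition of $m+2$ $B$-maps, computable in time polynomial in $m$, $H$ and $\log B$.*

## 4 Equivalence Analysis via Compressed Words

Theorem 1 allows an arbitrarily small positive tolerance. We now show that the problem becomes tractable when the tolerance is zero. Call a hidden layer *thin* if it has at most two neurons or its weight matrix has rank at most one.

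**Theorem 2 (Deciding Identity Properties).** *Let $f_1,f_2:\mathbb R^I\to\mathbb R^O$ have $k$ neurons in total in hidden layers that are not thin. Each identity property on $X$ is decidable in deterministic time $2^{O(k)}N^{O(1)}$. In particular, all three are in P at width two, with $I$, $O$, $X$ and the depths part of the input.*

*Proof Sketch.* A thin layer loses all but one dimension of its input, except on at most one activation region. After such a loss, the rest of the NN is one of a few univariate functions. These may have exponentially many pieces, but they are assembled from rescaled parts of each other. A scale-invariant encoding turns them into a composition system, to which Proposition 1 applies. The full proof is in Appendix A.2. ∎

**Definition 3 (Splice Program).** A *splice program* defines functions $u_1,\dots,u_n:\mathbb R\to\mathbb R^O$, which need not be continuous. The rule for $u_i$ lists finitely many *cuts* and the values of $u_i$ at them. On each remaining open interval, it gives either an affine function or a *call* $t\mapsto u_j(\alpha t+\eta)$ with $j<i$ and $\alpha\ne0$. All data are rational.

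**Lemma 3 (Equality of Splice Programs).** *Given two functions of a splice program that vanish outside a bounded interval, their equality is decidable in polynomial time.*

**Lemma 4 (Decomposition).** *Let $f$ have at most $k$ neurons in hidden layers that are not thin, and let $\pi$ be as in Definition 2. In time $2^{O(k)}N^{O(1)}$ one can compute a splice program and a cover of $\mathbb R^I$ by closed polyhedra. On each polyhedron, either $f$ is a given affine map, or $\pi\circ f=u\circ\ell$ for a given function $u$ of the program and a given affine $\ell:\mathbb R^I\to\mathbb R$.*

**The Role of Ties.** Say that $f_2$ has *proper ties* if, whenever $\mathbf x\in X$ and $c\in\mathrm{top}(f_2(\mathbf x))$, the point $\mathbf x$ is a limit of points of $X$ at which $c$ is the only top class of $f_2$.

**Corollary 1 (Proper Ties).** *Under the promise that $f_2$ has proper ties, Top-1 equivalence at width two is decidable in polynomial time.*

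The reduction for Theorem 1 gives $f_2$ ties on whole intervals. By Corollary 1, improper ties are unavoidable for Top-1 hardness at width two unless P = NP. The hardness of $\delta$-Top-1 equivalence, however, holds under every tie convention. Indeed, if $2\varepsilon\le\ln\frac{\delta}{1-\delta}$, then in case (a) both NNs have the same unique top class wherever either has confidence at least $\delta$.

## 5 Complexity of Equivalence Properties by Width

Elementary arguments for widths one and three (Appendix A.3) show that the width bounds in both theorems are optimal unless P = NP.

**Corollary 2 (Classification).** *For fixed rationals $\varepsilon>0$ and $\frac12<\delta<1$, the complexities are as follows.*

| Property | Width 1 | Width 2 | Width $\ge3$ |
|---|---|---|---|
| Top-1 equivalence | P | **coNP-complete** | coNP-complete |
| $\varepsilon$ equivalence | P | **coNP-complete** | coNP-complete |
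| $\delta$-Top-1 equivalence, two classes | P | **coNP-complete** | coNP-complete |
| Each identity property | P | **P** | coNP-complete |

**Limitations.** Our results concern exact arithmetic and worst-case instances. The hard NNs are deep and have exponentially large slopes. For $\delta$-Top-1 equivalence, we prove upper bounds only for two classes.

## 6 Conclusion

Two neurons per layer and one pruned weight suffice to make Top-1, $\varepsilon$ and confidence-based equivalence intractable. At the same width, equality of outputs and of predictions is tractable. Properties that have the same complexity for general NNs therefore separate at width two.

**Future Work.** We leave open the best polynomial-time approximation ratio for the distance between NNs of width two. We also leave open whether $\delta$-Top-1 equivalence is in coNP for more than two classes.

## A Proofs

### A.1 Proofs on Hardness at Width Two

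**Proof of Lemma 1.** View the two neurons as nonnegative registers $y,z$. One layer with permitted parameters can swap the registers, or double, halve or clear one of them while copying the other.

*Addition.* Let $c$ be an integer with $|c|<2^l$, and let $w$ be either the constant $1$ or the other register. To perform $y\leftarrow\mathrm{ReLU}(y+cw)$, first halve $y$ exactly $l$ times. Then, for each of the $l$ binary digits $b$ of $|c|$, most significant first, perform
$$y\leftarrow\mathrm{ReLU}(2y+\mathrm{sign}(c)\,b\,w).$$
For $c\ge0$ no clipping occurs. For $c<0$ intermediate clipping is harmless, since $\mathrm{ReLU}(2\,\mathrm{ReLU}(a)-t)=\mathrm{ReLU}(2a-t)$ for $t\ge0$.

*Applying a map (after [13]).* Write a $B'$-map as
$$\chi(u)=\chi(0)+\sum_i\kappa_i\,\mathrm{ReLU}(u-t_i),\qquad 0=t_0<t_1<\cdots,$$
with integers $\kappa_i,t_i$. Put $E=B'\sum_i|\kappa_i|$ and $t_{-1}=0$. Starting from $(y,z)=(u,0)$, add $\chi(0)+E$ to $z$. For $i=0,1,\dots$, add $t_{i-1}-t_i$ to $y$, which makes $y=\mathrm{ReLU}(u-t_i)$, and then add $\kappa_iy$ to $z$. The offset $E$ prevents clipping of $z$. Finally add $-E$ to $z$, clear $y$ and swap. The registers now hold $(\chi(u),0)$.

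*The pruned weight.* The first layer computes $(x,1)$ and the second copies both registers. In $f_2$, we set the weight that copies $z$ to zero. Next, double $z$ exactly $\log_2(B+1)$ times, add $Ry$ to $z$, clear $y$ and swap. The registers hold $(B+1+Rx,0)$ in $f_1$ and $(Rx,0)$ in $f_2$.

For $u\in[0,B]$, define
$$\chi_j(u)=\psi_j(u),\qquad \chi_j(B+1+u)=B+1+\varphi_j(u)\qquad(1\le j\le r),$$
and $\chi_{r+1}(u)=\chi_{r+1}(B+1+u)=u$. Linear interpolation on $[B,B+1]$ makes these $(2B+1)$-maps. Apply them in order, add $H$ to $z$, and scale both registers by $\gamma$ through doubling or halving. The output layer is the identity. ∎

**Proof of Lemma 2.** *A rounded norm.* For $s\in\{0,\dots,H\}$ and $d\in\mathbb Z$, put
$$s\oplus d=\min\big(H,\lfloor(s^4+d^4)^{1/4}\rfloor\big).$$
This value is even in $d$ and changes by at most $1$ when $d$ changes by $1$. It equals $H$ if $s=H$ or $|d|\ge H$. Let $\rho(\mathbf d)=0\oplus d_m\oplus\dots\oplus d_1$, evaluated from the left. Without the floors, this recursion gives $\min(H,\|\mathbf d\|_4)$. Each unrounded step is nondecreasing and 1-Lipschitz in $s\ge0$, and each floor loses less than $1$. Hence
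$$\min(H,\|\mathbf d\|_4)-m\le\rho(\mathbf d)\le\min(H,\|\mathbf d\|_4).\tag{1}$$

*The maps.* For $0\le j\le m$ and $0\le s\le H$, consider the block $J_{j,s}=[2s\beta^j,(2s+2)\beta^j]$ with center $c_{j,s}=(2s+1)\beta^j$. We define $\varphi_j$ on $\bigcup_sJ_{j,s}$ by interpolating linearly between prescribed values.

The map $\varphi_0$ sends $c_{0,s}$ to $H-s$ and all block endpoints to $0$. For $j\ge1$, divide $J_{j,s}$ into $\beta$ equal slots with centers $c_{j,s}+2d\beta^{j-1}$, where $-2H\le d\le2H$. The map $\varphi_j$ sends

- the center of slot $d$ to $c_{j-1,s\oplus d}$;
- the boundary between slots $d$ and $d+1$ to a common endpoint of $J_{j-1,s\oplus d}$ and $J_{j-1,s\oplus(d+1)}$, which exists because these blocks are equal or adjacent;
- both endpoints of $J_{j,s}$ to the right endpoint of $J_{j-1,H}$.

The last rule is consistent between neighboring blocks. Since $s\oplus(\pm2H)=H$, both ends of every slot $d$ are sent to endpoints of $J_{j-1,s\oplus d}$. So $\varphi_j$ has slopes $\pm1$, and
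$$\varphi_j(c_{j,s}+2d\beta^{j-1}+t)\in\{c_{j-1,s\oplus d}+t,\;c_{j-1,s\oplus d}-t\}\quad\text{for }|t|\le\beta^{j-1}.\tag{2}$$

The numbers $t$ with $|t|\le\beta^j$ are exactly those of the form $t=2\sum_{i=1}^jd_i\beta^{i-1}+r$ with integers $|d_i|\le2H$ and a real $|r|\le1$. We claim that
$$\varphi_0\circ\dots\circ\varphi_j(c_{j,s}+t)=\big(H-(s\oplus d_j\oplus\dots\oplus d_1)\big)(1-|r|).\tag{3}$$
For $j=0$ this is the definition. If (3) holds for $j-1$, its left side is even in $t$, because negating $r$ and all digits preserves the right side. The sign in (2) is then irrelevant, and (3) follows for $j$.

*The profile.* Put $q(t)=\varphi_0\circ\dots\circ\varphi_m(\Lambda+\min(|t|,\Lambda))$. Extending each $\varphi_j$ constantly to $[0,B]$ gives the required $B$-maps, each with $O(H^2)$ pieces. Since $c_{m,0}=\Lambda$, equation (3) gives
$$q(\langle\mathbf d\rangle+r)=(H-\rho(\mathbf d))(1-|r|)\quad\text{for }\|\mathbf d\|_\infty\le2H,\ |r|\le1,\tag{4}$$
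and $q(t)=0$ for $|t|\ge\Lambda$. Together with (1), this yields $q(0)=H$ and the bound on $q(\langle\mathbf e\rangle)$.

Suppose $q(t)\ne0$. Then $t=\langle\mathbf d\rangle+r$ as in (4) with $\rho(\mathbf d)<H$, so $\|\mathbf d\|_\infty<H$. Hence (4) also applies to $\mathbf d+\mathbf e$, and (1) gives
$$|q(t+\langle\mathbf e\rangle)-q(t)|\le|\rho(\mathbf d+\mathbf e)-\rho(\mathbf d)|\le\|\mathbf e\|_4+m.$$
If instead $q(t+\langle\mathbf e\rangle)\ne0$, apply this argument at $t+\langle\mathbf e\rangle$ with $-\mathbf e$. Otherwise both values vanish. ∎

**Proof of Theorem 1.** Membership in coNP is part of [18, Thm. 1]. Let $C=\lceil8M/\varepsilon\rceil$ and $\Gamma=2C+3$. Take an instance $(A,\theta)$ of Proposition 2, with columns $A_1,\dots,A_n$. Apply Lemma 2 with $H=\Gamma\theta+\sum_{i,k}|A_{ik}|$, which is polynomially bounded. Then $\|A\sigma\|_4\le H$ for all $\sigma$, and
$$\sum_k|\langle A_k\rangle|\le2H\beta^{m-1}<\Lambda/2.\tag{5}$$

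*Placing the copies.* Put $a_k=2^k\Lambda$ and $b_k=a_k+\langle A_k\rangle$. By (5), both sequences are positive and each term exceeds the sum of its predecessors. For such a sequence $\mathbf c$, let $S_k(\mathbf c)=\{\sum_{i\le k}\sigma_ic_i:\sigma_i=\pm1\}$. This set consists of $c_k+S_{k-1}(\mathbf c)\subseteq[0,\infty)$ and its mirror image. Therefore
$$\mathrm{dist}(y,S_k(\mathbf c))=\mathrm{dist}\big(\big||y|-c_k\big|,\,S_{k-1}(\mathbf c)\big).$$
So $\mathrm{dist}(y,S_n(\mathbf c))$ is obtained from $|y|$ by applying $z\mapsto|z-c_k|$ for $k=n,\dots,1$.

Let $U=2^{n+1}\Lambda$ and $y=2Ux-U$. Define
$$G_1(x)=q\big(\mathrm{dist}(y,S_n(\mathbf a))\big),\qquad G_2(x)=q\big(\mathrm{dist}(y,S_n(\mathbf b))\big).$$
The points $\mathbf a\cdot\sigma$ are the odd multiples of $2\Lambda$ in $[-U,U]$. Thus every $x\in[0,1]$ gives $y=\mathbf a\cdot\sigma+t$ for some $\sigma$ and $|t|\le2\Lambda$. We have $\mathbf b\cdot\sigma=\mathbf a\cdot\sigma+\langle A\sigma\rangle$. By (5), every other point of $S_n(\mathbf b)$ is farther than $\Lambda$ from $y$. Consequently
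$$G_1(x)=q(t),\qquad G_2(x)=q(t-\langle A\sigma\rangle).\tag{6}$$

*The outputs.* Put $\lambda=H-C\theta$ and $D(z)=\mathrm{ReLU}(z-2\theta)-\mathrm{ReLU}(-z-2\theta)$. Choose $\gamma\in2^{\mathbb Z}$ with $\varepsilon/8\le\gamma\theta<\varepsilon/4$. Set
$$g_1=G_1-\lambda,\qquad g_2=D(G_2-\lambda),\qquad f_i=\gamma\,(g_i+H,\;H).$$
Choose the least $B\ge\max(2U,2(H+1)\Lambda)$ such that $B+1$ is a power of two. As $|g_i|\le H$, both functions $g_i+H$ are compositions of equally many $B$-maps applied to $2Ux$, where the last map is extended constantly beyond $H$. Lemma 1 realizes $f_1,f_2$ as a pruned pair in polynomial time.

*Case (a) of Proposition 2.* By (6) and Lemma 2, $|G_1-G_2|\le\theta+m\le2\theta$ everywhere. Hence $|g_1-g_2|\le4\theta$, and the NNs are $\varepsilon$ equivalent. If $g_2>0$, then $G_2-\lambda>2\theta$, so $g_1>0$. Likewise $g_2<0$ implies $g_1<0$. If $g_2=0$, both classes are top classes of $f_2$. So the NNs are Top-1 equivalent.

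*Case (b) of Proposition 2.* Take $\sigma$ with $\|A\sigma\|_4\ge\Gamma\theta$ and the input with $y=\mathbf a\cdot\sigma$. Then $G_1=H$ and $G_2\le H-(\Gamma-1)\theta$. Thus $g_1=C\theta$ and $G_2-\lambda\le-(C+2)\theta$, which gives $g_2\le-C\theta$. Both margins are at least $\gamma C\theta\ge M$. ∎

### A.2 Proofs for Identity Properties

**Proof of Lemma 3.** Add the mirror image $t\mapsto u_i(-t)$ of every function to the program, by mirroring its rule. A call with negative slope is a call with positive slope to a mirror image. We may therefore assume $\alpha>0$ in all calls.

*Knots.* A *knot* of $u$ is a point with no neighborhood on which $u$ is affine. The knots of $u_i$ are some of its cuts, together with the preimages of knots of $u_j$ inside each interval that calls $u_j$. If $u_i$ has $r_i$ cuts and $\kappa_i$ knots, then $\kappa_i+1\le(r_i+1)(1+\max_{j<i}\kappa_j)$. So all knot counts have polynomial bit length.

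*Queries.* For rational $t$, we can compute $u_i(t)$ and the affine functions that agree with $u_i$ immediately to the left and right of $t$. Each such query is answered by the rule for $u_i$ or passes to one query on an earlier function. A chain has at most $n$ calls, and each applies one affine map of the program. Hence all numbers have polynomial length. In particular, we can decide whether $t$ is a knot.

We can also count the knots of $u_i$ below $t$ and find its $r$-th knot. To prepare these queries, process $i=1,\dots,n$. Record which cuts of $u_i$ are knots. For each call, record the index range of the knots it copies, using counting queries on the called function at the ends of the image interval. With these tables, a query on $u_i$ is answered directly or passes to one query on an earlier function. All queries take polynomial time.

*Words.* Let $p_1<\dots<p_\kappa$ be the knots of $u$. Define $\mathrm{word}(u)$ to have the $r$-th letter
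$$\Big(u(p_r^-),\;u(p_r),\;u(p_r^+),\;\frac{p_{r+1}-p_r}{p_r-p_{r-1}}\Big),$$
where $u(p_r^\pm)$ are the one-sided limits. For $r\in\{1,\kappa\}$, replace the ratio by a special symbol. The queries compute any single letter.

Suppose a call in the rule for $u_i$ copies knots $r,\dots,s$ of $u_j$. Each copied knot other than the first and last has both neighbors inside the same interval. Increasing affine maps preserve ratios of lengths, so such a knot keeps its letter. Thus $\mathrm{word}(u_i)$ is a concatenation of factors $\mathrm{word}(u_j)[r+1..s-1]$ and explicit letters, with at most one explicit letter per cut and two per call. This is a composition system, computable in polynomial time.

*Comparison.* Two functions that vanish outside a bounded interval are equal if and only if their words agree and, when these are nonempty, their first and last knots agree. Necessity is clear. Conversely, the ratios determine the gaps between knots up to a common factor, which is fixed by $p_\kappa-p_1$. The letters then determine the values at and between the knots. On the unbounded pieces both functions are zero. Proposition 1 completes the test. ∎

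**Proof of Lemma 4.** Cover the input space of each hidden layer by closed polyhedra, called *phases*, on which the layer is affine. We mark some phases as *flat*:

- A layer with at most two neurons has at most four activation regions. We mark all except the one where every neuron is active.
- A larger layer with $w$ neurons and weight matrix $\mathbf p\mathbf q^T$ changes its activation pattern at no more than $w$ values of $\mathbf q^T\mathbf z$. We mark all of the at most $w+1$ resulting slabs.
- For any other layer we use all its activation regions and mark none.

There are $O(N)$ flat phases. On a flat phase $C$, the layer has the form $\mathbf z\mapsto\ell_C(\mathbf z)\mathbf v_C+\mathbf w_C$ with $\ell_C$ real-valued and affine. Let $F_j$ be the part of the NN after hidden layer $j$, so that $F_0=f$. For a flat phase $C$ of layer $j$, put $h_C(t)=F_j(t\mathbf v_C+\mathbf w_C)$.

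Follow an input of $F_i$ until it first enters a flat phase or reaches the output layer. There are at most $2^k\cdot O(N)$ possible sequences of phases, because a thin layer has at most one unmarked phase. The inputs following a given sequence form a closed polyhedron, and these polyhedra cover the input space of $F_i$. On each, $F_i$ is affine or equals $h_C\circ\ell$, with $\ell$ affine and $C$ in a layer after $i$. All coefficients come from composing at most $L+1$ affine maps of the NN, so they have polynomial length. Taking $i=0$ gives the required cover.

It remains to give rules for $u_C=\pi\circ h_C$, ordered from the last layer to the first. Pull the cover for $F_j$ back along $t\mapsto t\mathbf v_C+\mathbf w_C$. This covers $\mathbb R$ by closed intervals, whose finite endpoints we take as cuts. On each remaining open interval, $h_C$ is affine or equals $h_{C'}(\alpha t+\eta)$ with $C'$ in a later layer. The latter gives a call if $\alpha\ne0$, and a constant otherwise. Where $h_C$ is affine, add cuts at the isolated crossings of pairs of output coordinates. Between these cuts, $\pi\circ h_C$ is affine. Constants and values at cuts are found by evaluating the NN. ∎

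**Proof of Theorem 2.** Apply Lemma 4 to both NNs and join the two programs. It suffices to decide the property on each nonempty $Q=X\cap Q_1\cap Q_2$, where $Q_i$ belongs to the cover for $f_i$.

Lemma 3 provides two tests. First, we can decide the property on a rational segment in $Q$. Along the segment, each $\pi\circ f_i$ is given by one additional rule, which we set to zero outside the parameter interval. Second, we can decide in the same way whether a function of the program equals a given constant on a bounded open interval.

*Case 1: both NNs are affine on $Q$.* For each choice of $\pi$, the set of violations is a union of polynomially many systems of weak and strict linear inequalities. Linear programming decides their feasibility.

*Case 2: $f_1$ is affine and $\pi\circ f_2=u\circ\ell$ on $Q$, or vice versa.* It is necessary that $\pi(f_1(\mathbf x))=\pi(f_1(\mathbf x'))$ for all $(\mathbf x,\mathbf x')\in Q\times Q$ with $\ell(\mathbf x)=\ell(\mathbf x')$. This is an instance of Case 1. If it holds, both sides depend only on $\ell$. It then suffices to test a segment from a minimizer to a maximizer of $\ell$ on $Q$.

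*Case 3: $\pi\circ f_1=u\circ\ell_1$ and $\pi\circ f_2=v\circ\ell_2$ on $Q$.* Let $P=(\ell_1,\ell_2)(Q)\subseteq\mathbb R^2$. If both $\ell_i$ are constant on $Q$, test one point. Otherwise, take a minimizer and a maximizer of a nonconstant $\ell_i$. Two further linear programs decide whether $P$ lies on the line through their images. If it does, the segment between them maps onto $P$, and we test that segment.

Otherwise $P$ is two-dimensional. Let $T_i$ be the interior of the interval $\ell_i(Q)$, and suppose the property holds. Every $s\in T_1$ is the first coordinate of an interior point $(s,t)$ of $P$. Thus $u(s')=v(t)$ for all $s'$ near $s$. So $u$ is locally constant, and hence constant, on $T_1$. The same holds for $v$ on $T_2$, and the two constants agree.

We test this necessary condition, using the value of $u$ at the midpoint of $T_1$. If it holds, violations can occur only where $\ell_1$ or $\ell_2$ is extremal. On each of these four faces of $Q$, the image under $(\ell_1,\ell_2)$ has dimension at most one, which we have already handled.

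There are $2^{O(k)}N^{O(1)}$ sets $Q$, and each takes time $2^{O(k)}N^{O(1)}$. ∎

**Proof of Corollary 1.** Assume Top-1 equivalence and let $c\in\mathrm{top}(f_2(\mathbf x))$. Choose $\mathbf x_n\to\mathbf x$ in $X$ with $\mathrm{top}(f_2(\mathbf x_n))=\{c\}$. Then $\mathrm{top}(f_1(\mathbf x_n))=\{c\}$, and continuity gives $c\in\mathrm{top}(f_1(\mathbf x))$. So Top-1 equivalence coincides with Top-1 identity, and Theorem 2 applies. ∎

### A.3 Proof of the Classification

**Proof of Corollary 2.** *Affine instances.* If both NNs are affine on a polytope $Q$, linear programming decides every listed property except $\delta$-Top-1 equivalence. For that property, let $g_i$ be the difference of the two outputs of $f_i$, and put $\tau=\ln\frac\delta{1-\delta}$. Up to exchanging the classes, a violation means $g_1\ge\tau$ and $g_2<0$. If $Q\cap\{g_2<0\}$ is nonempty, the supremum of $g_1$ on it equals the rational maximum $\mu$ of $g_1$ on $Q\cap\{g_2\le0\}$. Since $\tau$ is irrational, such a violation exists exactly when $\mu>\tau$.

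By Baker's theorem [2, Thm. 3.1], there is a constant $c$, depending only on $\delta$, with $|\mu-\tau|>h^{-c}$ whenever $h\ge2$ bounds the absolute numerator and denominator of $\mu$. So $O(\log h)$ bits of $\tau$ decide the comparison.

*Upper bounds.* Guessing the activation patterns of both NNs yields an affine instance, as in [15]. This proves membership in coNP. An NN of width one is affine on each of $L+1$ polyhedra, given by its first inactive neuron or by the absence of one. Intersecting these covers yields polynomially many affine instances.

*Width two.* These entries follow from Theorems 1 and 2. Hardness carries over to larger widths.

*Identity properties at width three.* Take a Subset Sum instance with positive integers $w_1,\dots,w_n$ and target $T$. Let $K=12\sum_kw_k$ and $y_n=2K^nx$, where $x\in[0,1]$. For $k=n,\dots,1$, one layer computes
$$p_k=\mathrm{ReLU}(y_k-K^k),\qquad p_k'=\mathrm{ReLU}(K^k-y_k),$$
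and we set $y_{k-1}=K^k-p_k-p_k'$. A third neuron carries $\sum_{j>k}w_jp_j/K^j$. Put $s=\sum_kw_kp_k/K^k$. Three more layers compute
$$\big(\mathrm{ReLU}(y_0),\mathrm{ReLU}(-y_0),s\big),\qquad\big(|y_0|,\mathrm{ReLU}(s-T),\mathrm{ReLU}(T-s)\big),$$
and $g=\mathrm{ReLU}(\frac12-|y_0|-|s-T|)$.

Let $J=\{k:p_k>0\}$. For $k\notin J$ we have $y_k=y_{k-1}$. For $k\in J$ we have $y_k=2K^k-y_{k-1}$ and $p_k=K^k-y_{k-1}$. If $|y_0|\le1$, induction gives $|y_k|\le3K^k$, and hence $|s-\sum_{k\in J}w_k|\le\frac14$. So $g>0$ forces $\sum_{k\in J}w_k=T$.

Conversely, given a solution $J$, start from $y_0=0$ and define $y_k$ by these recurrences. Then $0\le y_k\le2K^k<K^{k+1}$. The input $x=y_n/(2K^n)$ therefore produces exactly this sequence and this set $J$, so $g\ge\frac14$.

Thus $f_1=(\frac18,g)$ and $f_2=(\frac18,0)$ are equal if there is no solution. Otherwise they violate all three identity properties. ∎

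### A.4 Proof of the Gap for Signed Sums

**Proof of Proposition 2.** We follow the gadget-and-tensoring method of [4]. By [3], there are rationals $0<s<c\le1$ for which the following cases are NP-hard to distinguish on 3-regular multigraphs $(V,E)$: (a) every cut contains at most a fraction $s$ of the edges; (b) some cut contains at least a fraction $c$.

Fix a rational $s'\in(s,c)$, put $\omega_0=(s')^{1/4}-s^{1/4}$, and fix an integer $K$ with $12K^4\omega_0^4\ge256$. For $\mathbf x\in\mathbb R^V$, define
$$P(\mathbf x)=K^4\,\mathbb E_{(i,j)\in V^2}\big[(x_i+x_j)^4+(x_i-x_j)^4\big]+\mathbb E_{\{i,j\}\in E}(x_i-x_j)^4.$$
In case (b), some sign vector has $P\ge16(K^4+c)$.

In case (a), normalize $\mathbb E_ix_i^4=1$. Put $\mu=(\mathbb E_ix_i^2)^{1/2}\le1$ and $\omega=(1-\mu^4)^{1/4}$. The first expectation equals $16-12\omega^4$. Let $y_i=\pm\mu$ have the sign of $x_i$, with either sign if $x_i=0$. Then
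$$\mathbb E_i(x_i-y_i)^4\le\mathbb E_i(x_i^2-\mu^2)^2=\omega^4.$$
By regularity and Minkowski's inequality, the second expectation is at most $16(s^{1/4}+\omega)^4$. If $\omega\le\omega_0$, this is at most $16s'$. Otherwise it is at most $256\le12K^4\omega^4$. In both cases, $P(\mathbf x)\le16(K^4+s')$.

Let $v=|V|$. Form an integer matrix $A_0$ with three copies of each row $K(x_i\pm x_j)$ for $(i,j)\in V^2$, and $2v$ copies of each edge row $x_i-x_j$. Then $\|A_0\mathbf x\|_4^4=3v^2P(\mathbf x)$. Put $\kappa_0=48v(K^4+s')$ and $\kappa_1=48v(K^4+c)$. In case (a), $\|A_0\mathbf x\|_4^4\le\kappa_0\|\mathbf x\|_4^4$ for all $\mathbf x$. In case (b), $\|A_0\sigma\|_4^4\ge\kappa_1v$ for some sign vector $\sigma$.

Fix a constant $r$ with $(\kappa_1/\kappa_0)^{r/4}\ge2\Gamma$. In case (a), applying $A_0$ to one tensor factor at a time shows $\|A_0^{\otimes r}\mathbf x\|_4^4\le(\kappa_0v)^r$ for every sign vector $\mathbf x$. In case (b), the sign vector $\sigma^{\otimes r}$ attains at least $(\kappa_1v)^r$. Let $m$ be the number of rows of $A_0^{\otimes r}$. Then $A=mA_0^{\otimes r}$ and $\theta=m\lceil(\kappa_0v)^{r/4}\rceil$ have the required gap, and all numbers are polynomially bounded. ∎
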